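\documentclass[12pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TVaR}^{-}_{\alpha}}
\newcommand{\barz}{\overline{z}}
\newcommand{\underz}{\underline{z}}
\newcommand{\lam}{\lambda}
\newcommand{\lamup}{\hat{\lambda}}
\newcommand{\underlam}{\underline{\lambda}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Optimal DC Pension Investment with a Tail VaR Constraint:\\
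A Short Proof by a Modified Pricing Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Mi, Xu and Yang on a
defined-contribution pension plan with tail VaR and portfolio insurance
constraints. The market is complete, and the problem without the tail VaR
constraint is assumed to have a finite value. The theorem states that, for a
budget strictly between two explicit thresholds, two Lagrange multipliers exist
and the optimal terminal wealth has a closed form with four regions. We subtract
a call spread from the pricing kernel. Optimality then follows by pointwise
maximization, and the multipliers come from the intermediate value theorem and
one estimate. Neither rearrangement nor concave envelopes are needed. This proves
the theorem whenever the upper threshold is finite, as it is for power utility.
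If that threshold is infinite, the statement can fail, and the same argument
determines exactly the budgets for which it holds.
\end{abstract}

\section{Introduction}

A member of a defined-contribution (DC) pension plan carries the investment and
inflation risk of the account for several decades. Two kinds of protection are
natural. A portfolio insurance (PI) constraint puts a floor under the wealth at
retirement. A constraint on the left tail Value at Risk (TVaR, or expected
shortfall) puts a floor under the average of the worst outcomes.

Utility maximization under risk constraints has a large literature. Basak and
Shapiro \cite{BS01} solve the problem with a VaR constraint, and with a bound on
the discounted loss below a fixed level. Chen et al.\ \cite{CSZ} treat VaR and
shortfall constraints for a non-concave objective. With TVaR, the level below
which losses count depends on the payoff itself. The usual remedy is to optimize
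over quantile functions and to enforce their monotonicity through a concave
envelope; see Xia and Zhou \cite{XZ16} and Xu \cite{X16}. Wei \cite{W18,W21} uses
quantiles to handle weighted VaR and expected shortfall constraints. Mi et al.\
\cite{MPX26} have recently applied the envelope method to range VaR.

Other authors start from the minimization formula of Rockafellar and Uryasev
\cite{RU02}, which adds a scalar decision variable. Li and Xu \cite{LX13} and Gao
et al.\ \cite{GZLC17} solve mean-CVaR problems in this way. Hu et al.\
\cite{HPS26} obtain existence and strong duality in possibly incomplete markets,
for strategies with values in a compact set, and compute the optimizer
numerically.

Mi, Xu and Yang \cite{MXY} solve the DC problem under joint TVaR and PI
constraints. Their main result, Theorems 4.3 and 4.4 of \cite{MXY}, concerns a
budget $\barz$ between two thresholds $R(\underz)$ and $C(\underz)$. It asserts
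that two Lagrange multipliers exist, and it gives the optimal terminal wealth.
Their proof passes to quantiles, solves a separate cost minimization problem,
constructs a concave envelope, and maximizes the Lagrangian in three cases. It
then studies both constraints as functions of both multipliers, and computes the
limit of the cost at each end of a curve of multipliers.

In this paper, we prove that result from four short lemmas. The proof differs
from that of \cite{MXY} in three ways. First, one monotone scalar equation
replaces the concave envelope. It fixes the strikes of a call spread, which we
subtract from the pricing kernel. Second, one inequality, valid for all
nonnegative payoffs, gives feasibility, optimality and uniqueness. The PI
constraint needs no case distinction. Third, we keep the budget constraint binding
as the multipliers vary, whereas \cite{MXY} keeps the TVaR constraint binding.
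Well-posedness then bounds the budget multiplier in one line, and no limit of the
cost has to be computed. The static problem is solved with nothing beyond the
intermediate value theorem and the convergence theorems for integrals.

The theorem, the thresholds and the formula for the optimizer are those of
\cite{MXY}; for the problem without the PI constraint see \cite{W21}. Our
inequality is the elementary half of the dual representation of TVaR
\cite[Chapter 4]{FS16}, and we prove it from the identity behind the formula of
\cite{RU02}. Reducing a constrained or robust problem to a classical one by a
least favorable density is also an established idea; see Cvitani\'c and Karatzas
\cite{CK92} and Schied \cite{S04,S05}. What we add is the direct construction of
that density for this problem, and the short existence argument for the
multipliers.

One qualification is needed. The threshold $C(\underz)$ is an integral that
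\cite{MXY} treats as a number, but the assumptions there allow it to diverge. We
prove the theorem as stated when $C(\underz)<\infty$. When $C(\underz)=\infty$,
the literal statement can be false. We give an example, and we prove the statement
in all cases in which it is true.

Section \ref{sec:problem} recalls the model. Section \ref{sec:kernel} reduces it
to a static problem and introduces the modified kernel. Section \ref{sec:solution}
proves the main theorem, Section \ref{sec:infinite} treats an infinite threshold,
and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

We recall the model of \cite{MXY}, naming only the parameters that we use.

\subsection{Financial market}

Let $W$ be a two-dimensional Brownian motion with augmented filtration
$\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Cash earns a
constant rate $r_0$. An inflation-linked bond and a stock follow geometric
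Brownian motions, with an invertible volatility matrix $\sigma$ and a vector of
excess returns $\sigma\xi$, where $\xi\neq0$. The pricing kernel is
\[
\rho(t)=\exp\big(-r_0t-\tfrac12\|\xi\|^2t-\xi^{\top}W(t)\big).
\]
Let $T$ be the retirement date, put $\rho=\rho(T)$, and let $F$ be the
distribution function of $\rho$. For the static problem we use only that
$\E[\rho]<\infty$, that $F(0)=0$, and that $F$ is continuous and strictly
increasing on $[0,\infty)$.

\subsection{DC pension plan}

The salary $Y$ and the basic cost of living $A$ are geometric Brownian motions
driven by $W$. The member contributes a fraction $c$ of the salary and holds the
amounts $\pi(t)\in\mathbb R^2$ in the risky assets. The account satisfies
\begin{equation}\label{wealth}
\dd X(t)=\big(r_0X(t)+cY(t)\big)\dd t+\pi(t)^{\top}\sigma\big(\xi\dd t+\dd W(t)\big),
\qquad X(0)=x_0 .
\end{equation}
Let $T'>T$ be the date of death. The values of the future contributions and of the
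living costs after retirement are
\[
D(t)=\frac{c}{\rho(t)}\E_t\Big[\int_t^T\rho(s)Y(s)\dd s\Big],\qquad
L(t)=\frac{1}{\rho(t)}\E_t\Big[\int_T^{T'}\rho(s)A(s)\dd s\Big].
\]
The surplus is $Z(t)=X(t)+D(t)-L(t)$, and we put $z_0=Z(0)$. Note that
$Z(T)=X(T)-L(T)$. A strategy $\pi$ is admissible if it is progressively
measurable, $\int_0^T\|\pi(t)\|^2\dd t<\infty$ a.s., and $Z(t)\geq0$ on $[0,T]$.

Fix $\alpha\in(0,1)$. For a random variable $V$ with quantile function
$G_V(z)=\inf\{x:\bp(V\leq x)\geq z\}$, let
\[
\TV(V)=\frac1\alpha\int_0^\alpha G_V(z)\dd z .
\]
The utility $U:[0,\infty)\to[0,\infty)$ is strictly concave and is differentiable
on $(0,\infty)$, with $U'(0):=U'(0+)=\infty$ and $U'(\infty)=0$. We write
$I=(U')^{-1}$. Given constants $\ell\geq0$ and $\kappa$, the problem is
\begin{equation}\label{dynamic}
\sup_{\pi\ \mathrm{admissible}}\ \E[U(Z(T))]
\quad\text{s.t.}\quad \TV(Z(T))\geq\kappa,\quad Z(T)\geq\ell .
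\end{equation}
Uniqueness of a payoff always means uniqueness up to null sets.

\section{Martingale method and a modified pricing kernel}\label{sec:kernel}

\subsection{The static problem}

The first step is the standard martingale reduction, as in \cite{MXY}.

\begin{proposition}\label{prop:static}
Every admissible strategy satisfies $\E[\rho Z(T)]\leq z_0$. Conversely, every
$\mathcal F_T$-measurable $\zeta\geq0$ with $\E[\rho\zeta]=z_0$ is the terminal
surplus of an admissible strategy.
\end{proposition}

\begin{proof}
Put
\[
N(t)=\rho(t)X(t)-c\int_0^t\rho(s)Y(s)\dd s,\qquad
Q=c\int_0^T\rho(s)Y(s)\dd s-\int_T^{T'}\rho(s)A(s)\dd s .
\]
Then $\rho(t)Z(t)=N(t)+\E_t[Q]$. By It\^o's formula, \eqref{wealth} is equivalent to
\[
\dd N(t)=\rho(t)\big(\sigma^\top\pi(t)-X(t)\xi\big)^\top\dd W(t),\qquad N(0)=x_0 .
\]
For admissible $\pi$, the process $\rho(t)Z(t)$ is thus a nonnegative local
martingale, hence a supermartingale. Conversely, given $\zeta$, define $X$ by
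$N(t)=\E_t[\rho\zeta-Q]$. Then $N(0)=x_0$, and martingale representation gives
$\dd N=\psi^\top\dd W$. The strategy
$\pi(t)=(\sigma^\top)^{-1}(\psi(t)/\rho(t)+X(t)\xi)$ has wealth $X$ and surplus
$Z(t)=\E_t[\rho\zeta]/\rho(t)\geq0$.
\end{proof}

Put $\barz=z_0-\ell\,\E[\rho]$ and $\underz=(\kappa-\ell)^+$. In terms of the
$\mathcal F_T$-measurable payoff $V=Z(T)-\ell$, we are led to
\begin{equation}\label{static}
\sup_{V\geq0}\ \E[U(\ell+V)]
\quad\text{s.t.}\quad \E[\rho V]\leq\barz,\quad \TV(V)\geq\underz .
\end{equation}
Part of the main result of \cite{MXY} is stated for the quantile problem
\begin{equation}\label{quantile}
\begin{split}
\sup_{G}\quad&\int_0^1U(\ell+G(z))\dd z\\
\text{s.t.}\quad&\int_0^1G(z)F^{-1}(1-z)\dd z\leq\barz,\qquad
\frac1\alpha\int_0^\alpha G(z)\dd z\geq\underz,
\end{split}
\end{equation}
where $G:(0,1)\to[0,\infty)$ is nondecreasing and left-continuous. As $1-F(\rho)$
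is uniformly distributed, $G(1-F(\rho))$ has quantile function $G$. So
\eqref{quantile} is \eqref{static} restricted to payoffs of this form. Our
solution of \eqref{static} will have this form, and will therefore solve both
problems.

\subsection{A benchmark problem}

Without the TVaR constraint, the value for a budget $x$ is
\[
v(x)=\sup\big\{\E[U(\ell+V)]:V\geq0,\ \E[\rho V]\leq x\big\}.
\]
The following is Assumption 3.1 of \cite{MXY}. It is in force throughout.

\begin{assumption}\label{ass}
$v(x)<\infty$ for $x>0$.
\end{assumption}

For $y>0$, let $J(y)=(I(y)-\ell)^+$. This function is continuous and
nonincreasing, with $J(0+)=\infty$ and $J(\infty)=0$. It is positive exactly when
$y<U'(\ell)$, and it is strictly decreasing there. The map
$x\mapsto U(\ell+x)-yx$ increases strictly on $[0,J(y)]$ and decreases strictly
afterwards. So $J(y)$ is its unique maximizer on $[0,\infty)$. Since
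$U(\ell)\geq0$, we also have
\begin{equation}\label{young}
yx\leq U(\ell+x)\qquad\text{for }0\leq x\leq J(y).
\end{equation}

\subsection{A modified pricing kernel}

We use the following fact twice. Suppose $\Phi(\lam,x)$ is continuous in $\lam$
and strictly increasing (or strictly decreasing) in $x$ on a product of intervals,
and $\Phi(\lam,x(\lam))$ is constant. Then $x(\cdot)$ is continuous. Indeed, for
fixed $x$, the sets $\{\lam:x(\lam)<x\}$ and $\{\lam:x(\lam)>x\}$ are defined by
strict inequalities on $\Phi(\lam,x)$, so they are open.

Let $m=F^{-1}(1-\alpha)$, so that $\bp(\rho>m)=\alpha$. Consider the equation
\begin{equation}\label{strike}
\Psi(\lam,a):=\int_0^1F\Big(a+\frac{\lam}{\alpha}s\Big)\dd s=1-\alpha,
\qquad \lam,\ a\geq0 .
\end{equation}

\begin{lemma}\label{lem:strike}
There is a unique $\lamup>0$ with $\Psi(\lamup,0)=1-\alpha$. For
$\lam\in[0,\lamup]$, equation \eqref{strike} has a unique root $a_\lam$. It is
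continuous and strictly decreasing in $\lam$, with $a_0=m$ and $a_{\lamup}=0$.
With $b_\lam=a_\lam+\lam/\alpha$, we have $a_\lam<m<b_\lam$ for $\lam>0$.
\end{lemma}

\begin{proof}
The function $\Psi$ is continuous and strictly increasing in each variable, and
$\Psi(\cdot,0)$ runs from $0$ to $1$. This gives $\lamup$. For $\lam\leq\lamup$ we
have $\Psi(\lam,0)\leq1-\alpha\leq\Psi(\lam,m)$, which gives $a_\lam$. It decreases
strictly because $\Psi$ increases strictly, and it is continuous by the fact above.
Finally, \eqref{strike} gives $F(a_\lam)<1-\alpha<F(b_\lam)$ when $\lam>0$.
\end{proof}

For $\lam\in[0,\lamup]$, define the call spread
$H_\lam=(\rho-a_\lam)^+-(\rho-b_\lam)^+$. By \eqref{strike},
\begin{equation}\label{spread}
0\leq H_\lam\leq\frac\lam\alpha,\qquad
\E[H_\lam]=\int_{a_\lam}^{b_\lam}(1-F(x))\dd x=\lam .
\end{equation}
The modified pricing kernel is $K_\lam=\rho-H_\lam=k_\lam(\rho)$, where
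\begin{equation}\label{kernel}
k_\lam(x)=\min\Big\{x,\ \max\Big\{a_\lam,\ x-\frac\lam\alpha\Big\}\Big\}
=\begin{cases}
x,&x\leq a_\lam,\\
a_\lam,&a_\lam<x\leq b_\lam,\\
x-\lam/\alpha,&x>b_\lam .
\end{cases}
\end{equation}
The function $k_\lam(x)$ is jointly continuous, nondecreasing in $x$ and
nonincreasing in $\lam$.

Our candidates are the benchmark payoffs for this kernel:
\[
V_{\lam,\nu}=J(\nu K_\lam),\qquad(\lam,\nu)\in[0,\lamup)\times(0,\infty).
\]
They are nondecreasing in $\lam$ and nonincreasing in $\nu$. We have
$V_{\lam,\nu}=G_{\lam,\nu}(1-F(\rho))$, where
\[
G_{\lam,\nu}(z)=J\big(\nu k_\lam(F^{-1}(1-z))\big)
\]
is continuous and nondecreasing. So $G_{\lam,\nu}$ is the quantile function of
$V_{\lam,\nu}$, and $G_{\lam,\nu}(\alpha)=J(\nu k_\lam(m))=J(\nu a_\lam)$.

\begin{lemma}\label{lem:cost}
For every $\lam\in[0,\lamup]$ and every random variable $V\geq0$,
\begin{equation}\label{cost}
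\E[\rho V]\geq\E[K_\lam V]+\lam\,\TV(V).
\end{equation}
If $\lam<\lamup$ and $\nu>0$, equality holds for $V=V_{\lam,\nu}$.
\end{lemma}

\begin{proof}
Let $q=G_V(\alpha)$. Then
\[
\E[(q-V)^+]=\int_0^\alpha(q-G_V(z))\dd z=\alpha q-\alpha\,\TV(V).
\]
Together with $\E[H_\lam]=\lam$, this gives
\begin{equation}\label{gap}
\E[H_\lam V]-\lam\,\TV(V)
=\E\big[H_\lam(V-q)^+\big]+\E\Big[\Big(\frac\lam\alpha-H_\lam\Big)(q-V)^+\Big].
\end{equation}
Both terms on the right are nonnegative by \eqref{spread}, which proves
\eqref{cost}. For $V=V_{\lam,\nu}$ we have $q=J(\nu a_\lam)$. Then $V>q$ forces
$\rho<a_\lam$, where $H_\lam=0$. Likewise $V<q$ forces $\rho>b_\lam$, where
$H_\lam=\lam/\alpha$. So both terms vanish.
\end{proof}

\subsection{The thresholds and a verification lemma}

The cost and the TVaR of a candidate are
\[
f(\lam,\nu)=\E[\rho V_{\lam,\nu}],\qquad
g(\lam,\nu)=\TV(V_{\lam,\nu})=\frac1\alpha\E\big[V_{\lam,\nu}\one_{\{\rho>m\}}\big].
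\]
Let $p_\lam=\bp(m<\rho\leq b_\lam)/\alpha$. It is continuous on $[0,\lamup]$, and
$p_{\lamup}>0$. By \eqref{kernel}, we have $\min\{\rho,a_\lam\}\leq K_\lam\leq\rho$.
Moreover $K_\lam\geq a_\lam$ on $\{\rho>m\}$, with equality on
$\{m<\rho\leq b_\lam\}$. Hence
\begin{gather}
J(\nu\rho)\leq V_{\lam,\nu}\leq J(\nu\rho)+J(\nu a_\lam),\label{boundV}\\
p_\lam J(\nu a_\lam)\leq g(\lam,\nu)\leq J(\nu a_\lam).\label{boundg}
\end{gather}
By bounded convergence, $g$ is continuous. Since $J$ decreases strictly where it
is positive, $g$ decreases strictly in $\nu$ where $g$ is positive. For the same
reason $f$ decreases strictly in $\nu$ where $f$ is finite, because
$V_{\lam,\nu}>0$ when $\rho$ is small.

By monotone convergence and \eqref{boundg}, $g(0,\cdot)$ runs from $\infty$ to
$0$. So for $\underz>0$ there is a unique $\underlam>0$ with
$g(0,\underlam)=\underz$. The two thresholds are
\[
R(\underz)=\lamup\,\underz,\qquad
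C(\underz)=f(0,\underlam)=\E[\rho J(\underlam\rho)],
\]
the second being defined for $\underz>0$. They agree with those of \cite{MXY}.
For $C$ this is the same definition. For $R$, the constant $\lamup$ is defined in
\cite{MXY} as the positive root of
\[
\eta(\lam)=\lam-\E\big[\min\{\rho,\lam/\alpha\}\big]
=\frac\lam\alpha\big(\Psi(\lam,0)-(1-\alpha)\big),
\]
which is the number in Lemma \ref{lem:strike}.

\begin{lemma}\label{lem:verify}
Let $(\lam,\nu)\in[0,\lamup)\times(0,\infty)$ satisfy $f(\lam,\nu)<\infty$. Among
the payoffs $V\geq0$ with $\E[\rho V]<\infty$, the Lagrangian
\[
\mathcal L_{\lam,\nu}(V)=\E[U(\ell+V)]-\nu\E[\rho V]+\nu\lam\,\TV(V)
\]
has the unique maximizer $V_{\lam,\nu}$. If in addition $f(\lam,\nu)=\barz$,
$g(\lam,\nu)\geq\underz$ and $\lam(g(\lam,\nu)-\underz)=0$, then $V_{\lam,\nu}$ is
the unique optimal solution of \eqref{static}.
\end{lemma}

\begin{proof}
Write $V^*=V_{\lam,\nu}$, and let $V\neq V^*$ have finite cost. All terms below
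are finite by Assumption \ref{ass}. Lemma \ref{lem:cost} and the maximizing
property of $J$ give
\[
\mathcal L_{\lam,\nu}(V)\leq\E[U(\ell+V)-\nu K_\lam V]
<\E[U(\ell+V^*)-\nu K_\lam V^*]=\mathcal L_{\lam,\nu}(V^*).
\]
If the additional conditions hold and $V$ is feasible, then
\[
\E[U(\ell+V)]\leq\mathcal L_{\lam,\nu}(V)+\nu(\barz-\lam\underz)
<\mathcal L_{\lam,\nu}(V^*)+\nu(\barz-\lam\underz)=\E[U(\ell+V^*)].\qedhere
\]
\end{proof}

\section{Lagrange multipliers and optimal solution}\label{sec:solution}

We go through the ranges of the budget in turn. The first two subsections are not
needed for the main theorem, but they explain the two thresholds.

\subsection{At most one feasible solution: $\barz\leq R(\underz)$}

Here $K_{\lamup}=(\rho-\lamup/\alpha)^+$. By \eqref{cost}, every feasible $V$
satisfies
\[
\barz\geq\E[\rho V]\geq\E[K_{\lamup}V]+\lamup\,\TV(V)\geq R(\underz).
\]
So \eqref{static} is infeasible if $\barz<R(\underz)$. If $\barz=R(\underz)$,
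equality holds throughout. Then $\TV(V)=\underz$ and $V=0$ on
$\{\rho>\lamup/\alpha\}$. By \eqref{gap}, $V$ is constant on
$\{\rho<\lamup/\alpha\}$, where $0<H_{\lamup}<\lamup/\alpha$. Hence
\[
V=\frac{\underz}{p_{\lamup}}\one_{\{\rho<\lamup/\alpha\}} .
\]
Conversely, for this payoff both $\E[K_{\lamup}V]$ and the right side of
\eqref{gap} vanish, so its cost is $R(\underz)$. It is therefore the only feasible
payoff.

\subsection{Ineffective TVaR constraint: $\barz\geq C(\underz)$}

Let $\underz>0$, and suppose, as in \cite[Theorem 4.1]{MXY}, that $f(0,\nu)=\barz$
for some $\nu>0$. By the strict monotonicity of $f$ and $g$ in $\nu$,
\[
\barz\geq C(\underz)\iff\nu\leq\underlam\iff g(0,\nu)\geq\underz .
\]
By Lemma \ref{lem:verify}, the benchmark payoff $J(\nu\rho)$ thus solves
\eqref{static} if and only if $\barz\geq C(\underz)$.

\subsection{Effective TVaR constraint: $R(\underz)<\barz<C(\underz)$}

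In view of Lemma \ref{lem:verify}, it remains to solve
\begin{equation}\label{system}
f(\lam,\nu)=\barz,\qquad g(\lam,\nu)=\underz,\qquad
(\lam,\nu)\in[0,\lamup)\times(0,\infty).
\end{equation}

\begin{lemma}\label{lem:exist}
Let $\underz>0$ and $\barz>R(\underz)$. Then \eqref{system} has a solution as soon
as some $(\lam_0,\nu_0)\in[0,\lamup)\times(0,\infty)$ satisfies
\begin{equation}\label{start}
\barz\leq f(\lam_0,\nu_0)<\infty,\qquad g(\lam_0,\nu_0)\leq\underz .
\end{equation}
\end{lemma}

\begin{proof}
On $[\lam_0,\lamup)\times[\nu_0,\infty)$, the bounds \eqref{boundV} give
$V_{\lam,\nu}\leq V_{\lam_0,\nu_0}+J(\nu_0a_\lam)$. By dominated convergence, $f$
is finite and continuous on this set, and $f(\lam,\nu)\to0$ as $\nu\to\infty$. Also
$f(\lam,\nu_0)\geq f(\lam_0,\nu_0)\geq\barz>0$. Since $f$ decreases strictly in
$\nu$, the equation $f(\lam,\nu)=\barz$ defines a continuous function
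$\nu(\lam)\geq\nu_0$ on $[\lam_0,\lamup)$.

The function $h(\lam)=g(\lam,\nu(\lam))$ is continuous, and $h(\lam_0)\leq\underz$.
Suppose that it never takes the value $\underz$. Then $h<\underz$ on
$[\lam_0,\lamup)$. For $V=V_{\lam,\nu(\lam)}$, the equality case of Lemma
\ref{lem:cost} and \eqref{young} give
\begin{equation}\label{key}
\nu(\lam)\big(\barz-\lamup\underz\big)\leq\nu(\lam)\big(\barz-\lam h(\lam)\big)
=\E[\nu(\lam)K_\lam V]\leq\E[U(\ell+V)]\leq v(\barz).
\end{equation}
So $\nu(\lam)$ is bounded by the constant $\bar\nu=v(\barz)/(\barz-R(\underz))$. As
$\lam\uparrow\lamup$, we have $a_\lam\to0$ and $p_\lam\to p_{\lamup}>0$. By
\eqref{boundg},
\[
h(\lam)\geq p_\lam J(\bar\nu a_\lam)\to\infty,
\]
which contradicts $h<\underz$.
\end{proof}

\begin{theorem}[Multipliers and optimal payoff; {\cite[Theorem 4.3]{MXY}}]
\label{thm:main}
Let Assumption \ref{ass} hold, let $\underz>0$, and suppose that
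$R(\underz)<\barz<C(\underz)<\infty$. Then there is a pair
$(\lam,\nu)\in(0,\lamup)\times(0,\infty)$ such that
\[
\int_0^1G_{\lam,\nu}(z)F^{-1}(1-z)\dd z=\barz,\qquad
\frac1\alpha\int_0^\alpha G_{\lam,\nu}(z)\dd z=\underz .
\]
For any such pair, $V_{\lam,\nu}$ is the unique optimal solution of
\eqref{static}, and $G_{\lam,\nu}$ is the unique optimal solution of
\eqref{quantile}.
\end{theorem}

\begin{proof}
The two equations are those of \eqref{system}. The pair $(0,\underlam)$ satisfies
\eqref{start}, so Lemma \ref{lem:exist} gives a solution $(\lam,\nu)$. If $\lam=0$,
then $\nu=\underlam$ and $\barz=C(\underz)$, which is excluded. Lemma
\ref{lem:verify} gives the claim for \eqref{static}. The claim for
\eqref{quantile} follows because $V_{\lam,\nu}=G_{\lam,\nu}(1-F(\rho))$.
\end{proof}

\subsection{Optimal solution for the pension problem}

\begin{theorem}[Optimal terminal surplus and wealth; {\cite[Theorem 4.4]{MXY}}]
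\label{thm:wealth}
Under the hypotheses of Theorem \ref{thm:main}, let $(\lam,\nu)$ be a pair given
there. Put $\underline\rho=a_\lam$, $\overline\rho=\underline\rho+\lam/\alpha$ and
$\rho_\ell=U'(\ell)/\nu+\lam/\alpha$. Then
$0<\underline\rho<\overline\rho<\rho_\ell$, where $\rho_\ell=\infty$ if $\ell=0$.
Problem \eqref{dynamic} has an optimal strategy. The optimal terminal wealth is
unique and equals $X^*(T)=Z^*(T)+L(T)$, where
\[
Z^*(T)=\begin{cases}
I(\nu\rho),&\rho\leq\underline\rho,\\
I(\nu\underline\rho),&\underline\rho<\rho\leq\overline\rho,\\
I(\nu\rho-\nu\lam/\alpha),&\overline\rho<\rho\leq\rho_\ell,\\
\ell,&\rho>\rho_\ell .
\end{cases}
\]
Moreover, $\E[\rho Z^*(T)]=z_0$ and $\TV(Z^*(T))=\kappa$.\footnote{The budget
equation is printed in \cite[Theorem 4.4]{MXY} with $\barz$ in place of $z_0$. The
number $\barz$ is the cost of $Z^*(T)-\ell$.}
\end{theorem}

\begin{proof}
Let $Z^*(T)=\ell+V_{\lam,\nu}=\max\{I(\nu K_\lam),\ell\}$. The last two equations
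restate \eqref{system}. By Proposition \ref{prop:static} and Theorem
\ref{thm:main}, $Z^*(T)$ is attainable and is the unique optimal surplus. By
\eqref{boundg}, $J(\nu a_\lam)\geq\underz>0$. Hence $\nu a_\lam<U'(\ell)$, that is,
$\overline\rho<\rho_\ell$. The formula now follows from \eqref{kernel}.
\end{proof}

\begin{remark}
In \cite{MXY}, the level $\underline\rho$ is described by a common tangent to
\[
\varphi_\lam(z)=-\int_z^1F^{-1}(1-y)\dd y+\frac\lam\alpha(\alpha-z)^+
\]
at the points $z_1=1-F(\overline\rho)$ and $z_2=1-F(\underline\rho)$. Our
$\underline\rho=a_\lam$ satisfies that condition. Indeed, $z_1<\alpha<z_2$ by Lemma
\ref{lem:strike}, so $\varphi_\lam'(z_1)=\varphi_\lam'(z_2)=a_\lam$, and
\begin{align*}
&\varphi_\lam(z_2)-\varphi_\lam(z_1)-\varphi_\lam'(z_2)(z_2-z_1)\\
&\qquad=\E\big[(\rho-a_\lam)\one_{\{a_\lam<\rho\leq b_\lam\}}\big]
+\frac\lam\alpha\bp(\rho>b_\lam)-\lam=\E[H_\lam]-\lam=0 .
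\end{align*}
Thus $k_\lam(F^{-1}(1-z))$ is the slope of the concave envelope used there, and
$G_{\lam,\nu}$ is the function $G^*_{\lam,\nu}$ of \cite[Proposition 4.2]{MXY}. The
two formulas in that proposition correspond to $\nu a_\lam\leq U'(\ell)$ and
$\nu a_\lam>U'(\ell)$. In the second case $J(\nu K_\lam)=J(\nu\rho)$.
\end{remark}

\section{An infinite upper threshold}\label{sec:infinite}

For power utility, $C(\underz)$ is finite because $\rho$ is log-normal. In general,
a finite value does not guarantee that a Lagrange multiplier exists. Jin et al.\
\cite{JXZ08} study this phenomenon for the problem without a risk constraint. We
now settle the case $C(\underz)=\infty$. Put
\[
M(\nu)=f(0,\nu)=\E[\rho J(\nu\rho)],\qquad \nu_c=\inf\{\nu>0:M(\nu)<\infty\}.
\]

\begin{theorem}\label{thm:infinite}
Let Assumption \ref{ass} hold, let $\underz>0$, and suppose that
$C(\underz)=\infty$. Then $\underlam\leq\nu_c<\infty$.
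\begin{enumerate}
\item[(i)] If $M(\nu_c)=\infty$, the conclusions of Theorems \ref{thm:main} and
\ref{thm:wealth} hold for every $\barz>R(\underz)$.
\item[(ii)] If $M(\nu_c)<\infty$, there is $\lam_c\in(0,\lamup)$ with
$g(\lam_c,\nu_c)=\underz$, and $C^*=f(\lam_c,\nu_c)$ is finite. Those conclusions
hold for $R(\underz)<\barz\leq C^*$. For $\barz>C^*$, the system \eqref{system} has
no solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $M(\underlam)=\infty$, we have $\nu_c\geq\underlam$. Whenever $M(\nu)=\infty$,
there is a real $n>0$ for which $V=\min\{J(\nu\rho),n\}$ has cost $1$. Then
\eqref{young} gives $\nu=\E[\nu\rho V]\leq v(1)$. So $\nu_c\leq v(1)$.

In Section \ref{sec:solution}, the finiteness of $C(\underz)$ served only to
provide a pair satisfying \eqref{start}. For the existence claims it is therefore
enough to provide another such pair.

(i) By monotone convergence, $M(\nu)\to\infty$ as $\nu\downarrow\nu_c$. So
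$(0,\nu_0)$ satisfies \eqref{start} for $\nu_0>\nu_c$ close to $\nu_c$.

(ii) Here $\nu_c>\underlam$, so $g(0,\nu_c)<\underz$. By \eqref{boundg},
$g(\lam,\nu_c)\to\infty$ as $\lam\uparrow\lamup$. This gives $\lam_c$, and
$C^*<\infty$ by \eqref{boundV}. If $\barz\leq C^*$, then $(\lam_c,\nu_c)$ satisfies
\eqref{start}.

Conversely, suppose that $(\lam,\nu)$ solves \eqref{system} with $\barz>C^*$. Then
$\nu\geq\nu_c$ by \eqref{boundV}. The payoffs $V=V_{\lam,\nu}$ and
$V_c=V_{\lam_c,\nu_c}$ are distinct and have the same TVaR. Applying Lemma
\ref{lem:verify} to each of them gives
\[
\nu(\barz-C^*)<\E[U(\ell+V)]-\E[U(\ell+V_c)]<\nu_c(\barz-C^*).
\]
This contradicts $\nu\geq\nu_c$.
\end{proof}

\begin{example}
Case (ii) does occur. Take $\ell=0$, $r_0T=1/2$ and $\|\xi\|^2T=1$, so that
$\log\rho\sim N(-1,1)$. Define
\[
I(e^{-t})=t^{-2}e^{t^2/2}\quad\text{for }t\geq3,
\]
and keep $y^2I(y)$ constant for $y\geq e^{-3}$. Since $t^2/2-2t-2\log t$ increases
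on $[3,\infty)$, the function $y^2I(y)$ is nonincreasing. So $I$ is a continuous
decreasing bijection of $(0,\infty)$, and $U(x)=\int_0^xI^{-1}(s)\dd s$ is a utility
as in Section \ref{sec:problem}.

The part of $M(\nu)$ coming from $\{\nu\rho>e^{-3}\}$ is finite. With
$t=-\log(\nu\rho)$, the rest is a positive multiple of
$\int_3^\infty t^{-2}\nu^{-t}\dd t$. Hence $M(\nu)<\infty$ exactly when $\nu\geq1$.
For such $\nu$, the monotonicity of $y^2I(y)$ gives $M(\nu)\leq M(1)/\nu^2$. Since
\[
U(x)=\int_0^\infty\min\{x,I(y)\}\dd y\leq\rho x+\int_1^\infty\rho I(\nu\rho)\dd\nu,
\]
we get $v(x)\leq x+M(1)$. So Assumption \ref{ass} holds.

Now take $\kappa=g(0,1/2)$. Then $\underlam=1/2$, $C(\underz)=\infty$, $\nu_c=1$ and
$M(\nu_c)<\infty$. For large $\barz$ no multipliers exist, although
$R(\underz)<\barz<C(\underz)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have reproved the solution, due to Mi, Xu and Yang, of the DC pension problem
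with TVaR and PI constraints. Subtracting a call spread from the pricing kernel
turns the Lagrangian problem into a pointwise one, and the estimate \eqref{key}
yields the multipliers. Under the original well-posedness assumption, the argument
covers every budget between the two thresholds when the upper one is finite. When
it is infinite, the argument covers exactly the budgets for which the multipliers
exist.

\end{document}
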